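# Perpetual Rotation: A Limit on Bias-Free Convergence in Two-Tower Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

TRACER finetunes a vision–language model against a teacher that averages the student's trajectory. Its bias-free convergence is proved for a least-squares loss with feature distillation and a frozen text encoder. We show that this guarantee cannot be extended to the objective that TRACER trains, even with linear encoders, full batches and exact inner minimization. One of its four distillation terms exerts a net torque on the embeddings. For almost every distribution on sufficiently many images and captions, with freely adjustable unit embeddings, every rest point is dimensionally collapsed. On three classes with distinct but nearly equal frequencies, a model initialized near the optimum rotates through an angle proportional to the sum of the teacher's step weights. This holds for every temperature, distillation strength and averaging kernel. When the sum diverges, as the bias-free theorem requires, accuracy on a shifted test set falls to zero infinitely often, although all weights outside the task subspace are preserved exactly. Symmetrizing the offending term removes the torque. With sufficiently strong feature distillation, it also gives convergence to a critical point on every dataset.

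## 1. Introduction

Finetuning a pretrained model such as CLIP often costs accuracy on inputs unlike the finetuning data. Self-distillation limits this loss by tying the student to an earlier version of itself. A fixed teacher leaves the student short of the task optimum, which motivates a teacher that moves.

Asadollahzadeh et al. (2026) analyze such a teacher, a weighted moving average (WMA) with step weights $\omega_t$. In a linear least-squares model with a frozen text encoder, they prove that the student reaches the task optimum whenever $\sum_t\omega_t=\infty$. They also show that the weights orthogonal to the finetuning data never change. Their method, TRACER, goes beyond this model: it trains both encoders with InfoNCE and four distillation terms. We ask whether the guarantee can follow it there.

The obstacle is the term called Interactive Contrastive Learning (ICL). It gives the image encoder extra weight on image-to-text retrieval, and the text encoder extra weight on text-to-image retrieval. The encoders therefore minimize different losses, even when teacher and student coincide. Both losses are invariant under a common rotation of all embeddings, so stopping requires more equations to hold than there are effective unknowns.

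We make three contributions. **(i)** We prove that for generic distributions on sufficiently many images and captions, with free embeddings, TRACER can converge only to a collapsed model. **(ii)** We construct a three-class example that rotates forever, determine its speed up to constants, and show that it forgets completely while its training geometry stays almost unchanged. **(iii)** We give a symmetric form of ICL that stops this rotation, and prove that it converges on all data when feature distillation is strong enough.

## 2. Related Work

Repeated self-distillation with ground-truth labels converges in kernel ridge regression (Borup & Andersen, 2021), and Balasubramanian & Kasiviswanathan (2026) analyze exponential moving average (EMA) teachers in a mixture model. Neither setting has two interacting encoders. ICL appears with a fixed teacher in CLIP-KD (Yang et al., 2024), and ALBEF uses the same pairing with an EMA teacher (Li et al., 2021). The closest theoretical work we know is that of Ponce et al. (2025). They show that non-contrastive stop-gradient and EMA procedures generally minimize no smooth objective, yet have stable equilibria in the linear case. In our setting, non-collapsed equilibria generically do not exist.

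Responding to a partner's running average is a form of fictitious play. This converges under identical interests (Monderer & Shapley, 1996) and can cycle otherwise (Shapley, 1964). The idea that non-reciprocal forces and a continuous symmetry produce steady rotation comes from physics (Fruchart et al., 2021). Forgetting through a mismatch between updated and untouched features is the mechanism of Kumar et al. (2022). Our proofs also use the simplex optimum of the contrastive loss (Lu & Steinerberger, 2022), the role of quadrics in bipartite rigidity (Bolker & Roth, 1980), Kolmogorov's cycle criterion, and the descent argument of Absil et al. (2005).

## 3. Theoretical Analysis

### 3.1 Problem Setting and Preliminaries

**Finetuning task.** There are $n_I$ distinct images and $n_T$ distinct captions. A fraction $N_{ij}$ of the training pairs consists of image $i$ and caption $j$. The marginals $\mu,\nu$ of $N$ are positive. A *model* $w=(a,b)$ lists unit embeddings $a_i,b_j\in\mathbb R^p$, with $p\ge2$, as the columns of a matrix. Models form a product of spheres $\mathcal W$, and gradients are taken on $\mathcal W$.

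**Contrastive objective.** Fix an inverse temperature $\beta>0$, and put
$$Z_i=\sum_j\nu_je^{\beta\langle a_i,b_j\rangle},\qquad Z'_j=\sum_i\mu_ie^{\beta\langle a_i,b_j\rangle}.$$
Up to constants, the full-batch row (image-to-text) and column (text-to-image) InfoNCE losses are
$$R(a,b)=\sum_i\mu_i\log Z_i-\beta\sum_{ij}N_{ij}\langle a_i,b_j\rangle,$$
$$C(a,b)=\sum_j\nu_j\log Z'_j-\beta\sum_{ij}N_{ij}\langle a_i,b_j\rangle .$$
The task loss is $L=R+C$.

**TRACER objective.** Given a teacher $u=(a',b')$, the student minimizes
$$\Phi(w,u)=L(w)+\kappa\underbrace{\big[R(a,b')+C(a',b)\big]}_{\text{ICL}}+\underbrace{\lambda_1\mathrm{FD}+\lambda_2\mathrm{CRD}+\lambda_3\mathrm{CrossKD}}_{D(w,u)}. \tag{1}$$
Feature distillation is $\mathrm{FD}=\sum_i\mu_i\|a_i-a_i'\|^2+\sum_j\nu_j\|b_j-b_j'\|^2$. CRD is the average KL divergence from the teacher's row and column softmaxes to the student's. CrossKD is the same, with the student's rows computed from $(a,b')$ and its columns from $(a',b)$. These three terms are analytic, nonnegative and zero when $w=u$.

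We allow any $\kappa,\lambda_1>0$ and $\lambda_2,\lambda_3\ge0$. This covers the weights in both Algorithm 1 and Appendix C.6 of the TRACER paper.

**Dynamics.** As in that paper's analysis, the student solves each inner problem exactly:
$$w_t\in\arg\min_w\Phi(w,u_{t-1}),\qquad U_t=(1-\omega_t)U_{t-1}+\omega_tw_t,\qquad U_0=w_0. \tag{2}$$
Here $u_t$ is $U_t$ with normalized columns, a zero column being replaced by any unit vector. Scheme (2) describes linear encoders on orthonormal training inputs, followed by normalization, with a weight-averaged teacher. The objective ignores the lengths of the student's columns and all weights outside the task subspace. We hold both fixed, as gradient flow does.

The schedule $\omega_t\in[0,1]$ is arbitrary, and we write $\Omega_t=\sum_{k=1}^t\omega_k$. An EMA has $\Omega_T=\Theta(T)$. TRACER's arcsine kernel has $\Omega_T=\Theta(\log T)$, because its step weights are at most $1/2$ and $\prod_{t\le T}(1-\omega_t)=\Theta(T^{-1/2})$.

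### 3.2 Rest Points and the Contrastive Torque Matrix

**Definition 3.1 (Rest Point and Torque).** Let $F(w)=\nabla_w\Phi(w,u)|_{u=w}$. A *rest point* is a zero of $F$. With
$$P_{ij}=\frac{\mu_i\nu_je^{\beta\langle a_i,b_j\rangle}}{Z_i},\qquad Q_{ij}=\frac{\mu_i\nu_je^{\beta\langle a_i,b_j\rangle}}{Z'_j},$$
the *contrastive torque matrix* is
$$\Gamma(w)=\sum_{ij}(P_{ij}-Q_{ij})\,(a_ib_j^\top-b_ja_i^\top).$$

Since $D(\cdot,u)$ is minimized at $u$, it contributes nothing to $F$. Hence
$$F=\big(\nabla_a[L+\kappa R],\ \nabla_b[L+\kappa C]\big). \tag{3}$$

**Lemma 3.2 (Limits Are Rest Points).** *Suppose $\Omega_t\to\infty$. If the student in (2) converges, its limit is a rest point. The same holds for any $C^1$ encoders trained with one full-batch gradient step of fixed size per teacher update, provided the parameters converge and the Jacobian of the embeddings at the limit is onto.*

**Lemma 3.3 (Torque Balance).** *Every rest point satisfies $\Gamma(w)=0$.*

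The matrix $\Gamma$ depends on the data only through the marginals. It does not involve the distillation weights or the kernel. All proofs appear in Appendix A.

### 3.3 Generic Data Admit Only Collapsed Rest Points

Call a model *collapsed* if its image embeddings lie in an affine hyperplane of $\mathbb R^p$, or its caption embeddings do.

**Theorem 3.4 (Generic Failure of Bias-Free Convergence).** *Fix $p,\beta$ and the weights in (1). Let $n_I,n_T\ge2p$ and $n_I+n_T\ge p^2+3p$. For all $N$ in an open, full-measure subset of the probability simplex:*

1. *Every rest point is collapsed.*
2. *For each compact set $\mathcal K$ of non-collapsed models there is $c>0$, independent of the schedule, such that $\|w_t-u_{t-1}\|\ge c$ in (2) whenever $u_{t-1}\in\mathcal K$.*

*Moreover, there is a nonempty open set of $N$ on which no collapsed model minimizes $L$.*

For generic data and $\Omega_t\to\infty$, TRACER therefore collapses or fails to converge, from every initialization. Part 2 also applies to EMA teachers. Their gap to the student vanishes if the student converges, but here that premise can fail.

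### 3.4 Perpetual Rotation with a Moving Teacher

We next follow the dynamics on a classification task. There are three classes, each with one image and one caption, and $N=\operatorname{diag}(\mu)$. Let $\bar\mu=(\frac13,\frac13,\frac13)$ and
$$V(\mu)=(\mu_1-\mu_2)(\mu_2-\mu_3)(\mu_3-\mu_1).$$
Let $v^\star\in\mathbb R^{2\times6}$ be the planar model in which $a_i=b_i$ has angle $2\pi i/3$. A *frame* is a matrix $E\in\mathbb R^{p\times2}$ with orthonormal columns, and $\operatorname{Rot}(\psi)$ is planar rotation by $\psi$.

**Theorem 3.5 (Perpetual Rotation).** *Fix $p\ge2$, $\beta>0$ and the weights in (1). There are $\delta_0>0$ and a function $\varphi(\mu)$, defined near $\bar\mu$, with*
$$|\varphi(\mu)|=\Theta(|V(\mu)|),$$
*such that the following holds. Let $\delta\le\delta_0$, $\|\mu-\bar\mu\|\le\delta$ and $\|w_0-Ev^\star\|\le\delta$ for a frame $E$. For every schedule there are angles $\psi_t$, with $\psi_0=0$, such that for all $t\ge1$,*
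$$w_t=E\operatorname{Rot}(\psi_t)v^\star+O(\delta),\qquad \psi_t-\psi_{t-1}=(1+O(\delta))\,\varphi(\mu)\,\omega_t .$$
*The implied constants depend only on $p,\beta$ and the weights.*

For distinct frequencies, $|\psi_t|=\Theta(|V(\mu)|\,\Omega_t)$. This is the largest possible order in $\Omega_t$ for the teacher's total movement, since each column of $U_t$ moves at most $2\omega_t$ per step.

To measure forgetting, add one *shifted image* per class. Its input is orthogonal to the training images, and its pretrained embedding equals that of the training image in its class.

**Corollary 3.6 (Bias and Forgetting).** *There are $\delta_1,\varepsilon_0>0$, depending only on $p,\beta$ and the weights, such that if $\delta\le\delta_1$ in Theorem 3.5 and $V(\mu)\ne0$, then:*

1. *Every rest point has $L\ge\min L+\varepsilon_0$.*
2. *The training images are classified correctly at every step.*
3. *Accuracy on the shifted images starts at $100\%$ and has reached $0\%$ by the time $\Omega_t\ge\pi/|\varphi(\mu)|$. If $\Omega_t\to\infty$, it is $0\%$ infinitely often.*

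**Geometric Interpretation.** The training images and their captions turn together, while the shifted images stay where pretraining put them. Preserving the orthogonal weights thus leaves those images beside the wrong captions. The Gram matrix of the training embeddings stays within $O(\delta)$ of its pretrained value, so a rotation-invariant diagnostic such as CKA on these embeddings misses the failure. The constant $\varepsilon_0$ does not shrink with the imbalance.

## 4. Methodology: Reciprocal ICL

The torque arises because each student–teacher score matrix is normalized in only one direction. We can instead use both directions, replacing the bracket in (1) by
$$\mathrm{ICL}_{\rm rec}=\tfrac12\big[L(a,b')+L(a',b)\big]. \tag{4}$$
This needs no additional encoder evaluations.

**Theorem 4.1 (Convergence with Reciprocal ICL).** *Use (4) with any $\kappa\ge0$.*

1. *For every dataset, the rest points are exactly the critical points of $L$.*
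2. *In the three-class example, the trajectory estimate of Theorem 3.5 holds with $\varphi=0$. For small $\delta$, accuracy on the shifted images stays at $100\%$.*
3. *Fix $N,p,\beta,\kappa,\lambda_2,\lambda_3$, and let $\lambda_1$ be sufficiently large. For every initialization and every schedule with $\Omega_t\to\infty$, the student and teacher in (2) converge to a common critical point of $L$.*

Theorems 3.4 and 3.5 hold for every $\lambda_1$, so strong feature distillation alone does not give these conclusions.

## 5. Conclusion

The condition $\sum_t\omega_t=\infty$ removes the teacher's bias in the least-squares model. Under TRACER's two-tower objective, the same condition can force unbounded rotation, and for generic data it rules out convergence to any non-collapsed model. No kernel meeting the condition avoids this. Making ICL reciprocal removes the obstruction.

**Limitations and Scope.** We use full batches and a fixed temperature, without weight decay or the optional cross-Frobenius penalty. Theorem 3.4 concerns free embeddings and generic full-support distributions, so it does not cover data with one caption per image. Theorem 3.5 covers such data, for three nearly balanced classes. Its speed is cubic in the imbalance and is not uniform in the temperature, so the rotation may be very slow. We make no claim about its size on ImageNet. Nothing here contradicts the original theorem within its own model.

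## Appendix A. Additional Theoretical Details

### A.1 Rest Points

**Proof of Lemma 3.2.** The weight of iterate $k$ in the teacher at time $t$ is at most $\prod_{j=k+1}^t(1-\omega_j)$, which tends to zero. So the teacher has the same limit as the student. In (2), pass to the limit in $\nabla_w\Phi(w_t,u_{t-1})=0$. For gradient descent, the steps tend to zero, so $J^\top F(w)=0$ at the limit, where $J$ is the Jacobian. As $J$ is onto, $F(w)=0$. ∎

**Proof of Lemma 3.3.** Let $A$ be skew-symmetric. Rotation invariance gives $\langle\nabla L,Aw\rangle=0$ and $\langle\nabla_bC,Ab\rangle=-\langle\nabla_aC,Aa\rangle$. By (3),
$$\langle F(w),Aw\rangle=\kappa\langle\nabla_a(R-C),Aa\rangle=\kappa\beta\sum_{ij}(P_{ij}-Q_{ij})\langle Aa_i,b_j\rangle .$$
This vanishes for all such $A$ exactly when $\Gamma(w)=0$. ∎

### A.2 Proof of Theorem 3.4

All sets below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use the following facts about definable sets and maps (van den Dries, 1998, Chapter 4).

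- If all nonempty fibers of a map have dimension at most $k$, then the dimension of the domain is at most $k$ plus that of the image. The same holds with "at least" in both places.
- A subset of a manifold with empty interior has smaller dimension than the manifold.
- Taking closures preserves dimension, and sets of less than full dimension have measure zero.

Fix positive marginals $\mu,\nu$. The matrices with these marginals form an affine space of dimension $n_0=(n_I-1)(n_T-1)$. Put $m_0=\dim\mathcal W$ and $g=p(p-1)/2$. Let $\mathcal I$ be the set of pairs $(w,N)$ in which $N$ has these marginals and $w$ is a non-collapsed rest point for $N$. We show that $\dim\mathcal I\le n_0+g-1$.

**Step 1: The fiber over a model.** Let $\tilde a,\tilde b$ be the embedding matrices with their column means subtracted. The doubly centered score matrix is $S(w)=\tilde a^\top\tilde b$. Let $k(w)=\dim\ker dS_w$.

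Adding a matrix $H$ with zero marginals to $N$ changes $F(w)$ by $-(2+\kappa)\beta\,(dS_w)^*H$. This linear map has rank $m_0-k(w)$. Hence a nonempty fiber of $\mathcal I$ over $w$ has dimension at most
$$n_0-m_0+k(w). \tag{5}$$

**Step 2: The kernel.** For non-collapsed $w$, both $\tilde a$ and $\tilde b$ have row rank $p$. A kernel vector satisfies $\dot{\tilde a}^\top\tilde b+\tilde a^\top\dot{\tilde b}=0$. Multiplying by a right inverse of $\tilde b$ gives $\dot{\tilde a}=M\tilde a$ for some $p\times p$ matrix $M$, and then $\dot{\tilde b}=-M^\top\tilde b$. So there are vectors $y,y'$ with
$$\dot a_i=Ma_i+y,\qquad \dot b_j=-M^\top b_j-y'.$$
Tangency to the spheres requires
$$a_i^\top Ma_i+y^\top a_i=0,\qquad b_j^\top Mb_j+y'^\top b_j=0\qquad\text{for all }i,j. \tag{6}$$
The embeddings span $\mathbb R^p$, so $M$ determines $y,y'$ and $k(w)\le p^2$. Let $\mathcal X$ be the set of non-collapsed models for which (6) has a solution with $M+M^\top\ne0$. Outside $\mathcal X$, only skew matrices occur, so $k(w)=g$.

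**Step 3: Models in $\mathcal X$.** Up to scale, $(M+M^\top,y,y')$ has $p(p+1)/2+2p-1$ parameters. For each choice, (6) confines every embedding to the zero set of a nonzero analytic function on its sphere. Thus
$$\dim\mathcal X\le m_0-(n_I+n_T)+\tfrac{p(p+1)}2+2p-1 .$$
By (5), the part of $\mathcal I$ over $\mathcal X$ has dimension at most
$$n_0+g-1+(p^2+3p-n_I-n_T)\le n_0+g-1 .$$

**Step 4: The other models.** The analytic function $\Gamma$ is not identically zero on the connected manifold $\mathcal W$. Indeed, let $a_1=e_2$ and let every other embedding be $e_1$. Then
$$\Gamma=\mu_1\Big(1-\frac1{\mu_1+(1-\mu_1)e^\beta}\Big)(e_2e_1^\top-e_1e_2^\top)\ne0 .$$
The set $\{\Gamma=0\}$ therefore has dimension at most $m_0-1$, and it depends only on the marginals. By Lemma 3.3 and (5), the remaining part of $\mathcal I$ also has dimension at most $n_0+g-1$.

**Step 5: Projection to the data.** Every nonempty fiber of $\mathcal I$ over $N$ contains a free orbit of $O(p)$, which has dimension $g$. So the matrices $N$ admitting a non-collapsed rest point have dimension at most $n_0-1$. Letting the marginals vary gives a subset of the simplex of positive codimension. Removing its closure and the boundary of the simplex proves part 1.

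For part 2, $\|F\|$ has a positive minimum on $\mathcal K$. Since $\nabla_w\Phi(w_t,u_{t-1})=0$ and this gradient is Lipschitz, $\|F(u_{t-1})\|=O(\|w_t-u_{t-1}\|)$.

**Step 6: Collapse can be suboptimal.** Place the images on the $2p$ points $\pm e_k$, with positive marginals giving each point total mass $1/(2p)$. Do the same for the captions. All $Z_i$ and $Z'_j$ are equal, so $P=Q$ has marginals $\mu,\nu$. Set $N=P$.

As functions of the score matrix, $R$ and $C$ are convex, and both have zero gradient at this model. Every minimizer of $L$ therefore has the same row softmaxes, and hence the same $S(w)$. This matrix has rank $p$, so no minimizer is collapsed. Collapsed models form a compact set, so the conclusion persists for nearby $N$. ∎

### A.3 Proof of Theorem 3.5

Let $\mathcal S=\{Ev^\star:E\text{ a frame}\}$. Since $N$ is diagonal, $C(a,b)=R(b,a)$, and $\Phi$ is invariant under exchanging the two encoders.

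**Lemma A.1 (Best Response).** *For $(\mu,u)$ near $\{\bar\mu\}\times\mathcal S$, the function $\Phi(\cdot,u)$ has a unique global minimizer $B_\mu(u)$. It is analytic in $(\mu,u)$ and is the only critical point within a fixed distance of $u$. Extend $B_\mu$ to nearby matrices by first normalizing their columns. At points of $\mathcal S$, the derivative of $B_{\bar\mu}$ is symmetric, equals the identity on the tangent space $T\mathcal S$, and has norm less than one on its orthogonal complement. All of this also holds with (4), for any $\kappa\ge0$.*

*Proof.* **Step 1: The balanced optimum.** Take $\mu=\bar\mu$. Put $s=3\beta/2$ and $\bar b=\frac13\sum_jb_j$. Two applications of Jensen's inequality give
$$R(a,b)+\log3\ \ge\ \frac13\sum_i\log\big(1+2e^{-s\langle a_i,b_i-\bar b\rangle}\big)\ \ge\ \log(1+2e^{-s\xi}),$$
where
$$\xi=\tfrac13\sum_i\langle a_i,b_i-\bar b\rangle\le(1-\|\bar b\|^2)^{1/2}\le1 .$$
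We have $\xi=1$ exactly when $\bar b=0$ and $a=b$, that is, on $\mathcal S$. Both Jensen inequalities are equalities there. So $R$, $C$ and $L$ are minimized exactly on $\mathcal S$. For $u\in\mathcal S$, every term of $\Phi(\cdot,u)$ is minimized at $w=u$, and FD is minimized only there.

**Step 2: The Hessian of $R$.** Let $q=1/(e^s+2)$. Perturb the image and caption angles within the plane by $x,y\in\mathbb R^3$. The quadratic part of $3R/q$ is
$$\sum_i\Big[\Big(\frac\beta4+\frac{3\beta^2}8\Big)\sum_{j\ne i}(x_i-y_j)^2+\beta(x_i-y_i)^2-\frac{3\beta^2q}8(y_{i+1}-y_{i-1})^2\Big],$$
with indices modulo 3. For perturbations $x,y$ along one direction normal to the plane, it is
$$\beta\Big[\tfrac32(\|x\|^2+\|y\|^2)+x^\top(\mathbf 1\mathbf 1^\top-3I)y\Big].$$
Put $m=3\beta+\frac32\beta^2$. In units of $q/3$, the Hessian blocks act as the following scalars.

| Perturbation | $R_{aa}$ | $R_{bb}$ | $R_{ab}$ |
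|---|---|---|---|
| in-plane, constant | $m$ | $m$ | $-m$ |
| in-plane, zero-sum | $m$ | $m-\frac94\beta^2q$ | $\frac34\beta^2-\frac32\beta$ |
| normal, constant | $3\beta$ | $3\beta$ | $0$ |
| normal, zero-sum | $3\beta$ | $3\beta$ | $-3\beta$ |

Split each row into the two blocks $y=\pm x$. On these, the Hessian of $L$ is the scalar $h=R_{aa}+R_{bb}\pm2R_{ab}$. Since $q<1/3$, we have $h>0$ except on the $+$ blocks of the first and last rows. Those have $h=0$ and together form $T\mathcal S$.

**Step 3: The derivative of the best response.** The blocks are pairwise non-isomorphic irreducible representations of $S_3\times\mathbb Z_2\times O(p-2)$. Here $S_3$ relabels the classes and applies the matching symmetry of the triangle, and $\mathbb Z_2$ exchanges the encoders. The symmetric matrix $D_{ww}$ commutes with this group, so it is a scalar $d$ on each block. The FD term gives $d>0$. Differentiating $\nabla_wD(w,u)|_{u=w}=0$ gives $D_{wu}=-D_{ww}$.

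Let $r=R_{aa}$ for the original ICL, and $r=(R_{aa}+R_{bb})/2$ for (4). In both cases $|R_{ab}|\le r$. On each block,
$$\Phi_{ww}=h+\kappa r+d>0,\qquad -\Phi_{ww}^{-1}\Phi_{wu}=\frac{d\mp\kappa R_{ab}}{h+\kappa r+d}.$$
The minimizer in Step 1 is thus nondegenerate. Compactness and the implicit function theorem give $B_\mu$, with the displayed ratio as the derivative of $B_{\bar\mu}$. The ratio equals one on $T\mathcal S$ and has modulus less than one when $h>0$. The derivative is zero along the six radial directions. ∎

**Lemma A.2 (A Rotating Shape).** *Near $\bar\mu$ there are a planar model $v(\mu)$ and an angle $\varphi(\mu)$, both analytic in $\mu$, with $v(\bar\mu)=v^\star$ and*
$$B_\mu(Ev)=E\operatorname{Rot}(\varphi)\,v\qquad\text{for every frame }E. \tag{7}$$
*For objective (1), $|\varphi|=\Theta(|V(\mu)|)$. With (4), $\varphi=0$.*

*Proof.* **Step 1: Existence.** By uniqueness, $B_\mu$ commutes with $O(p)$, so it maps planar models to planar models. Describe these by their six angular displacements $\theta$ from $v^\star$, and consider
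$$B_\mu(\theta)-\theta-\varphi\mathbf 1=0,\qquad \theta\perp\mathbf 1 .$$
By Lemma A.1, the derivative in $(\theta,\varphi)$ is invertible at $\bar\mu$. So there is a locally unique analytic solution, and it satisfies (7).

Uniqueness and the exchange of encoders imply that $a=b$ in $v$. Exchanging two classes and reflecting the plane reverses the sign of $\varphi$. Hence $\varphi$ vanishes on the three lines $\mu_i=\mu_j$, and analyticity gives $\varphi=O(|V(\mu)|)$.

**Step 2: The cycle identity.** Since $\nabla_w\Phi(\operatorname{Rot}(\varphi)v,v)=0$, we have $\|F(v)\|=O(|\varphi|)$. At $v$ we have $Z'=Z$. Put $z_i=1/Z_i$ and $k=1+\kappa$. Let $g_i$ be the angle from $a_i$ to $a_{i+1}$, and let $f(g)=e^{\beta\cos g}\sin g$. The angular component of (3) at $a_i$ gives
$$\mu_{i+1}(kz_i+z_{i+1})f(g_i)=\mu_{i-1}(kz_i+z_{i-1})f(g_{i-1})+O(|\varphi|). \tag{8}$$
All factors are bounded above and away from zero. Multiply the three equations and cancel $\prod_i\mu_if(g_i)$. Since
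$$\prod_i(kz_i+z_{i+1})-\prod_i(kz_i+z_{i-1})=-k(k-1)V(z)$$
and $k>1$, we obtain $V(z)=O(|\varphi|)$. Hence $V(Z)=O(|\varphi|)$.

**Step 3: From normalizers to frequencies.** Put $X=3(\mu_1-\mu_2)$ and $Y=(g_3-g_2)/\sqrt3$. Below, $o(1)$ refers to $\mu\to\bar\mu$. Take logarithms in (8) for $i=3$, and use $(\log f)'(2\pi/3)=-(s+1)/\sqrt3$. The mean value theorem gives
$$(1+o(1))X-(s+1+o(1))Y=O(|Z_1-Z_2|+|\varphi|).$$
By definition,
$$Z_1-Z_2=(\mu_1-\mu_2)(e^\beta-e^{\beta\cos g_1})+\mu_3(e^{\beta\cos g_3}-e^{\beta\cos g_2}),$$
so that
$$(e^s-1+o(1))X-(s+o(1))Y=3e^{\beta/2}(Z_1-Z_2).$$
The determinant of these two equations in $(X,Y)$ tends to $(s+1)(e^s-1)-s>0$. Thus $|\mu_1-\mu_2|=O(|Z_1-Z_2|+|\varphi|)$, and likewise for the other two pairs. Multiplying the three bounds gives
$$|V(\mu)|=O(|V(Z)|+|\varphi|)=O(|\varphi|).$$

**Step 4: Reciprocal ICL.** With (4), $F=(1+\kappa/2)\nabla L$. For $\mu$ near $\bar\mu$, a minimizer of $L$ among planar models lies near $\mathcal S$. After an orthogonal transformation of the plane, it has small $\theta\perp\mathbf 1$. Its gradient has no component normal to the plane, so it is a rest point, and Lemma A.1 shows that $B_\mu$ fixes it. Uniqueness in Step 1 gives $\varphi=0$. ∎

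**Proof of the theorem.** Consider the cone
$$\mathcal M=\{\rho Ev(\mu):\rho>0,\ E\text{ a frame}\}.$$
In a fixed neighborhood of $\mathcal S$, the nearest point of $\mathcal M$ and its coordinates $(\rho,E)$ are Lipschitz functions, uniformly for $\mu$ near $\bar\mu$. Write $U_t=\rho_tE_tv+n_t$, where $n_t$ is normal to $\mathcal M$. Initially, $|\rho_0-1|$, $\|E_0-E\|$ and $\|n_0\|$ are $O(\delta)$.

At $\mu=\bar\mu$ and $\rho=1$, normal vectors are orthogonal to $T\mathcal S$. By Lemma A.1, continuity and (7), there are $\gamma,\eta>0$ such that
$$\|w_t-E_{t-1}\operatorname{Rot}(\varphi)v\|\le(1-\gamma)\|n_{t-1}\| \tag{9}$$
whenever $\delta$, $|\rho_{t-1}-1|$ and $\|n_{t-1}\|$ are at most $\eta$. Assume inductively that these conditions hold through time $t-1$.

**Contraction to the cone.** Define $\rho'>0$ and a small angle $\chi_t$ by
$$(1-\omega_t)\rho_{t-1}I+\omega_t\operatorname{Rot}(\varphi)=\rho'\operatorname{Rot}(\chi_t).$$
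In particular,
$$\sin\chi_t=\frac{\omega_t\sin\varphi}{\rho'}. \tag{10}$$
The point $M_t=\rho'E_{t-1}\operatorname{Rot}(\chi_t)v$ lies in $\mathcal M$. By (2) and (9),
$$U_t=M_t+(1-\omega_t)n_{t-1}+\omega_te_t,\qquad\|e_t\|\le(1-\gamma)\|n_{t-1}\| .$$
Therefore $\|n_t\|\le(1-\gamma\omega_t)\|n_{t-1}\|$. Telescoping gives
$$\sum_{k\le t}\omega_k\|n_{k-1}\|\le\|n_0\|/\gamma=O(\delta). \tag{11}$$

**Motion along the cone.** Let $G$ rotate the plane of $E_{t-1}$ by $\chi_t$ and fix its complement. By (10), $\|G-I\|=O(\omega_t)$. The vector $Gn_{t-1}$ is normal to $\mathcal M$ at $M_t$. So the point $M_t+(1-\omega_t)Gn_{t-1}$ projects to $M_t$, and it lies within $O(\omega_t\|n_{t-1}\|)$ of $U_t$. Hence
$$|\rho_t-\rho'|+\|E_t-E_{t-1}\operatorname{Rot}(\chi_t)\|=O(\omega_t\|n_{t-1}\|). \tag{12}$$
Also,
$$(1-\omega_t)\rho_{t-1}+\omega_t\cos\varphi\le\rho'\le(1-\omega_t)\rho_{t-1}+\omega_t ,$$
so $\rho'$ is no farther from the interval $[\cos\varphi,1]$ than $\rho_{t-1}$ is. Put $\psi_t=\sum_{k\le t}\chi_k$. Summing (12) and using (11) gives
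$$|\rho_t-1|=O(\delta),\qquad E_t=E\operatorname{Rot}(\psi_t)+O(\delta),$$
with constants independent of $t$ and of the schedule. For small $\delta_0$, this closes the induction.

Now (10) gives $\chi_t=(1+O(\delta))\varphi\omega_t$. Since $v-v^\star$ and $\varphi$ are $O(\delta)$, (9) gives the claimed form of $w_t$. ∎

### A.4 Proof of Corollary 3.6

Choose $\delta'$ so small that $|\varphi|$ and the errors in Theorem 3.5 are below $1/100$ for $\delta\le\delta'$, and so that Lemma A.1 applies. A rest point within $\delta'$ of $\mathcal S$ would be fixed by $B_\mu$. Starting there with $\omega_t=1$ would give a constant trajectory, which contradicts Theorem 3.5 because $\varphi\ne0$.

For $\mu=\bar\mu$, compactness gives $\varepsilon_0>0$ such that $L\ge\min L+2\varepsilon_0$ at distance at least $\delta'$ from $\mathcal S$. By continuity, the gap is at least $\varepsilon_0$ when $\|\mu-\bar\mu\|\le\delta_1$, for some $\delta_1\le\delta'$. This proves part 1.

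The inner products between training images and captions stay within $O(\delta)$ of $1$ for the correct class and $-1/2$ for the others. This proves part 2.

The shifted embeddings never change. The inner product of shifted image $i$ with caption $j$ is therefore
$$\cos\big(\psi_t+2\pi(j-i)/3\big)+O(\delta).$$
At $t=0$, all three shifted images are classified correctly. If $\cos\psi_t\le0$, the correct caption has cosine at most $0$, while some caption has cosine at least $1/2$, so all three are misclassified. Finally, $|\psi_t|$ is nondecreasing, has increments below $1$, and is at least $|\varphi|\Omega_t/2$. This proves part 3. ∎

### A.5 Proof of Theorem 4.1

Part 1 follows from $F=(1+\kappa/2)\nabla L$. Part 2 follows from Section A.3, where the lemmas cover (4) and give $\varphi=0$.

For part 3, implied constants are independent of $\lambda_1$, and $c$ denotes a positive such constant. Write $u=u_{t-1}$ and $\Delta=w_t-u$. Let $\Lambda$ multiply each column by its marginal weight.

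**The student's step.** The inequality $\Phi(w_t,u)\le\Phi(u,u)$ gives $\|\Delta\|=O(1/\lambda_1)$. The gradient of FD at $w_t$ is $2\Lambda\Delta+O(\|\Delta\|^2)$. Stationarity of $w_t$ then yields
$$(1+\kappa/2)\nabla L(u)=-2\lambda_1\Lambda\Delta+O(\|\Delta\|). \tag{13}$$
For large $\lambda_1$, it follows that $\|\nabla L(u)\|=\Theta(\lambda_1\|\Delta\|)$.

**The teacher's step.** For large $\lambda_1$, each column of $w_t$ has inner product at least $1/2$ with the corresponding column of $u$. By induction, all columns of $U_t$ have lengths in $[1/2,1]$. If column $k$ of $U_{t-1}$ has length $\rho_k$, normalization gives
$$(u_t-u)_k=\frac{\omega_t}{(1-\omega_t)\rho_k+\omega_t}\,\Delta_k+O(\omega_t\|\Delta_k\|^2).$$
Combining this with (13) and Taylor's theorem, for large $\lambda_1$ we obtain
$$L(u_{t-1})-L(u_t)\ \ge\ c\lambda_1\omega_t\|\Delta\|^2\ \ge\ c'\|\nabla L(u_{t-1})\|\,\|u_t-u_{t-1}\| . \tag{14}$$

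**Convergence.** By (14), $L(u_t)$ decreases to a limit $\ell$. If it reaches $\ell$, then $u_t$ is constant afterwards. Otherwise we use the Łojasiewicz inequality for an analytic function on a compact analytic manifold: there are $\alpha\in(0,1)$ and $c''>0$ such that $\|\nabla L\|\ge c''|L-\ell|^\alpha$ wherever $|L-\ell|$ is small. By concavity and (14), for all large $t$,
$$(L(u_{t-1})-\ell)^{1-\alpha}-(L(u_t)-\ell)^{1-\alpha}\ge(1-\alpha)c'c''\,\|u_t-u_{t-1}\| .$$
So the teacher's path has finite length, and $u_t$ converges.

Equations (13) and (14) also give $\sum_t\omega_t\|\nabla L(u_{t-1})\|^2<\infty$. Since $\Omega_t\to\infty$, the limit is a critical point of $L$. Then (13) gives $\Delta\to0$, so the student has the same limit. ∎
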